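# The Worst-Case Efficiency of Weighted Proportional Allocation with Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract–** We study the social welfare of weighted proportional allocation, in which providers set discrimination weights to maximize revenue and users bid selfishly. For price anticipating users with δ-utility functions, Nguyen and Vojnović proved that the efficiency is at least $1/(\delta+1+2/\sqrt3)$. We give explicit bounds, for a single provider and for an unrestricted number of providers, that are strictly better for every $\delta>0$ and tight for every $\delta>1$. The constant $1+2/\sqrt3$ is replaced by functions of δ that tend to $1$ and $4/3$, respectively.

The bounds follow from a characterization. For any class of utility functions satisfying a regularity condition (and containing a linear function, in the single-provider case), the worst-case efficiency is determined by an inequality about one user. With price anticipating users and an unrestricted number of providers, it is exactly $3/7$ for concave marginal utilities, and exactly $1/(1+2/\sqrt3)\approx46\%$ for sums of linear, logarithmic and power utilities. The earlier guarantee for both classes was about $24\%$. We also treat price taking users. We assume smooth concave utilities, convex downward closed resource constraints and, under price anticipating users, positive equilibrium revenues.

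## 1 Introduction

Proportional allocation divides a resource among users in proportion to their bids. Its equilibria are fully efficient when users take prices as given (Kelly [10]), and retain at least $3/4$ of the maximum social welfare when users anticipate their effect on prices (Johari and Tsitsiklis [8]). In both results the owner of the resource is passive. We are interested in how much welfare survives when the owners are selfish too.

**The Mechanism.** Nguyen and Vojnović [12, 13] introduced weighted proportional allocation for this setting. A provider announces a weight $C_i$ for each user $i$. The user pays a bid $w_i$ and receives
$$x_i=\frac{w_i}{\sum_j w_j}\,C_i .$$
The provider chooses the weights to maximize the sum of the bids, subject to its resource constraints. Several providers may serve the same users.

For linear utilities and price anticipating users, the worst-case efficiency is $1/\kappa$, where
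$$\kappa=1+2/\sqrt3\approx2.155$$
[12, Theorem 2]. For general concave utilities it is zero, which motivates the class of δ-utility functions. The main result for this class [12, Theorems 3 and 5] guarantees efficiency $1/(\delta+1)$ under price taking users and $1/(\delta+\kappa)$ under price anticipating users. We know of no later improvement of these bounds.

**Summary of our Results.** We work under the assumptions of Section 2: smooth concave utilities, convex downward closed constraints and, under price anticipating users, positive revenues.

- We characterize the worst-case efficiency of every class of *regular* utility functions by an inequality about a single user. There is one characterization for a single provider, where the class must contain a linear function (Theorem 1), and one for an unrestricted number of providers (Theorem 3).

- We derive new bounds for δ-utilities (Theorems 2 and 4). Under price anticipating users, they improve on $1/(\delta+\kappa)$ for every $\delta>0$ and are tight for every $\delta>1$. For large δ, the worst-case efficiency is $1/(\delta+1+o(1))$ with one provider and $1/(\delta+4/3+O(e^{-\delta}))$ with many.

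- Under price taking users and one provider, we improve on $1/(\delta+1)$ for every $\delta>0$, and our bound is tight for $\delta>1$. With many providers, we show that $1/(\delta+1)$ is itself tight for $\delta>1$.

- We find the exact worst-case efficiency for concave marginal utilities (Theorem 5) and for sums of linear, logarithmic and power utilities (Theorem 6). Under price anticipating users, the latter class has the same worst case as linear utilities.

Table 1 gives some values. Our single-provider bound is tight for all $\delta\ge0$ if truncated utility functions are admitted, as they are in [12]. We do not settle tightness for $0<\delta\le1$ in the other cases, nor the exact value for a fixed number $m\ge2$ of providers.

| Users | Utility functions | Bound of [12] | One provider | Any number of providers |
|---|---|---|---|---|
| Price anticipating | 2-utilities | 0.241 | 0.298 | 0.281 |
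| | concave marginal | 0.241 | 0.453 | 3/7 |
| | sums of linear, log, power | 0.241 | $1/\kappa$ | $1/\kappa$ |
| Price taking | 2-utilities | 1/3 | 1/2 | 1/3 |
| | concave marginal | 1/3 | 2/3 | 1/2 |
| | sums of linear, log, power | 1/3 | 1/2 | 1/2 |

Table 1: Worst-case efficiency. The last two columns are tight values, with decimals rounded. The earlier bounds use $\delta=2$, from [12, Lemmas 1 and 2].

**Outline of the paper.** Section 2 sets up the model. Section 3 treats a single provider, and Section 4 treats multiple providers and common utility functions. Related work is in Section 5 and the conclusion in Section 6. Proofs of the technical statements are in the Appendix.

## 2 Notation and Assumptions

There are $n\ge2$ users and $m\ge1$ providers. Provider $k$ allocates $\vec x^k=(x_1^k,\dots,x_n^k)\in\mathcal P_k$. The set $\mathcal P_k\subset\mathbb R_+^n$ is nonempty, compact, convex and downward closed, such as a bounded polyhedron $\{\vec x\ge0:A\vec x\le\vec b\}$ with nonnegative $A$ and $\vec b$. Downward closure is implicit in [12, Equation (8)].

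User $i$ receives $x_i=\sum_kx_i^k$ and has utility $U_i(x_i)$. A *utility function* $U:\mathbb R_+\to\mathbb R_+$ is continuous, non-constant, non-decreasing and concave. It is differentiable on $(0,\infty)$, and twice continuously differentiable on $\{x>0:U'(x)>0\}$. We allow $U'(0)=\infty$. Functions truncated at a corner are treated in Appendix A.6. We write
$$p_i=U_i'(x_i),\qquad t_i^k=p_ix_i^k,$$
with $t_i^k=0$ if $x_i^k=0$. By concavity, $U_i(x_i)\ge p_ix_i$.

We use the definition of equilibrium in [12, Sections 2 and 5], which eliminates the bids and expresses the revenue $R^k$ of provider $k$ through the allocations. An allocation is an *equilibrium* if each $\vec x^k$ maximizes $R^k$ over $\mathcal P_k$ with the other providers' vectors held fixed. Its *efficiency* is $\sum_iU_i(x_i)$ divided by the maximum of this sum over feasible allocations. The *worst-case efficiency* of a class of utility functions is the infimum over all games with utilities in the class and all their equilibria.

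Each user model below comes with numbers $y_i^k$ and a function $\Phi$. Statements that do not name a model hold for both.

### 2.1 Price Taking Users

The revenue is $R^k=\sum_it_i^k$. We set $y_i^k=0$ and $\Phi(t,d)=d$.

### 2.2 Price Anticipating Users

If at least two of the $t_i^k$ are positive, then $R^k$ is the positive solution of
$$\sum_i\frac{t_i^k}{t_i^k+R^k}=1. \tag{1}$$
Otherwise $R^k=0$. We require $R^k>0$ for every $k$ at an equilibrium, since the allocation rule is undefined when all bids are zero. We set $y_i^k=t_i^k/(t_i^k+R^k)$ and
$$\Phi(t,d)=\max_{0\le s\le1}\big[(2s-s^2)d-2st\big]=\begin{cases}0,&d\le t,\\ (d-t)^2/d,&d>t.\end{cases}$$

In both models, $\Phi$ is continuous, nonnegative, positively homogeneous and subadditive on $\mathbb R_+^2$. It is non-increasing in $t$ and non-decreasing in $d$, with $\Phi(t,0)=0$ and $\Phi(0,d)=d$. Put $h(c)=\Phi(1,c)$, so that
$$h(c)=c\ \ \text{(price taking)},\qquad h(c)=\frac{((c-1)^+)^2}{c}\ \ \text{(price anticipating)}.$$
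Under price anticipating users,
$$\sup_{c>0}\frac{1+c}{1+h(c)}=\kappa,\qquad \sup_{c>0}\frac{c}{1+h(c)}=\frac43. \tag{2}$$
Indeed, both ratios increase on $(0,1]$. For $c\ge1$ we have $1+h(c)=(c^2-c+1)/c$, and
$$\kappa(c^2-c+1)-c(1+c)=(\kappa-1)\Big(c-\tfrac{1+\sqrt3}{2}\Big)^2,\qquad 4(c^2-c+1)-3c^2=(c-2)^2 .$$
Under price taking users, both suprema equal $1$.

### 2.3 Utility Functions

For $0\le q\le x$, define
$$v_U(x,q)=\big(U'(x)+qU''(x)\big)^+,$$
with $v_U(x,0)=U'(x)$, and $v_U(x,q)=0$ if $U'(x)=0$. This is the positive part of the marginal revenue of a seller who supplies $q$ of the user's $x$ units. It is non-increasing in $q$. We write $v_i^k=v_{U_i}(x_i,x_i^k)$.

**Definition 1** *A utility function $U$ is regular if $b\mapsto v_U(a+b,b)$ is non-increasing on $(0,\infty)$ for every $a\ge0$.*

Regularity is needed only for tightness. It holds if $xU'(x)$ is concave, or $1/U'(x)$ is convex, under the smoothness stated in Claim 2 (Appendix A.3). Linear and logarithmic functions are examples.

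**Definition 2 ([12])** *Let $r(x)=xU'(x)$, and let $x_0$ maximize $r$, where $x_0=\infty$ is allowed if $r$ is non-decreasing. The function $U$ is a δ-utility if $r$ is concave on $[0,x_0]$ and*
$$U(b)\le\delta U(a)+r'(a)\,b\qquad\text{for all finite }a\in(0,x_0]\text{ and all }b\ge0. \tag{3}$$

If $x_0$ is finite, then $r'(x_0)=0$, so (3) gives $\sup U\le\delta U(x_0)$.

## 3 Social Welfare

We begin with two lemmas about a provider's best response, stated for any $m$. Fix a provider with revenue $R$. Let $f(t)=t$ under price taking users and $f(t)=Rt/(t+R)$ under price anticipating users. Then $f$ is concave and strictly increasing, and
$$\sum_if(t_i^k)=R,\qquad f'(t_i^k)=(1-y_i^k)^2. \tag{4}$$
A deviation that changes the values $t_i^k$ to $t_i'$ raises the revenue if and only if $\sum_if(t_i')>R$.

The first lemma removes the quantities $y_i^k$, which couple the users, from the optimality condition.

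**Lemma 1** *At an equilibrium, a user with $p_i=\infty$ receives nothing in every feasible allocation. With such users omitted, every provider $k$ and every $\vec z^k\in\mathcal P_k$ satisfy*
$$\sum_i\Phi\big(t_i^k,\;v_i^k(z_i^k-x_i^k)^+\big)\le\sum_ip_i(x_i^k-z_i^k)^+. \tag{5}$$

**Proof.** We drop the superscript $k$ on $t,v,y,R$. If $p_i>0$ and $x_i^k>0$, the derivative of $t_i$ with respect to $x_i^k$ is $p_i+x_i^kU_i''(x_i)$. It is nonnegative, since otherwise lowering $x_i^k$ would raise the revenue, and so it equals $v_i$. If $x_i^k=0$, the right derivative is $p_i=v_i$. Users with $p_i=0$ have $t_i=v_i=0$, and their terms in $\sum_i f(t_i)$ cannot decrease under a deviation.

Moving from $\vec x^k$ towards $\vec z^k$ does not raise the revenue. By (4),
$$\sum_i(1-y_i)^2v_i(z_i^k-x_i^k)\le0 .$$
If $p_i=\infty$ and $z_i^k>0$, the directional derivative would be $+\infty$. This proves the first assertion.

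Let $d_i=v_i(z_i^k-x_i^k)^+$ and $S=\{j:z_j^k<x_j^k\}$. Since $v_j\le p_j$,
$$\sum_i(1-y_i)^2d_i\le\sum_{j\in S}(1-y_j)^2p_j(x_j^k-z_j^k). \tag{6}$$
Under price taking users this is (5). Under price anticipating users, the right side of (6) is at most
$$\sum_{j\in S}(1-y_j)^2t_j=R\sum_{j\in S}y_j(1-y_j)\le R\sum_{j\in S}y_j .$$
If $d_i>0$, then $i\notin S$, so by (1) the last expression is at most $R(1-y_i)$. Hence $d_i\le R/(1-y_i)=t_i+R$, which gives $1-t_i/d_i\le1-y_i$. Therefore
$$\Phi(t_i,d_i)=d_i\big((1-t_i/d_i)^+\big)^2\le(1-y_i)^2d_i ,$$
and (5) follows from (6). ∎

Users with $p_i=\infty$ contribute equally to the equilibrium and the optimal welfare, so we discard them from now on.

The second lemma shows that (5) loses nothing when a provider serves one large user and many small ones. Its proof is in Appendix A.1.

**Lemma 2** *Assume regular utilities. Take an allocation with all $x_i^k>0$ and all $v_i^k>0$, and put*
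$$\gamma_i^k=(1-y_i^k)^2v_i^k,\qquad \mathcal P_k=\Big\{\vec z\in\mathbb R_+^n:\sum_i\gamma_i^kz_i\le\sum_i\gamma_i^kx_i^k\Big\}.$$

*(i) The allocation is an equilibrium.*

*(ii) Along a sequence of such allocations, suppose that a provider $k$ and a user $i$ satisfy $x_i^k\to q$, $t_i^k\to t>0$, $v_i^k\to v>0$ and*
$$\sum_{j\ne i}t_j^k\to T,\qquad\max_{j\ne i}t_j^k\to0,\qquad\min_{j\ne i}v_j^k/p_j\to1 .$$
*If $z\ge q$ and $\Phi(t,v(z-q))<T$, then eventually it is feasible for provider $k$ to give $z$ to user $i$ and nothing to the others.*

### 3.1 Efficiency for an Arbitrary Class of Utility Functions

In the rest of this section, $m=1$.

**Theorem 1** *Let $\mathcal U$ be a class of utility functions and let $\rho\ge1$. Consider the condition*
$$U(z)\le\rho\Big[U(x)+\Phi\big(U'(x)x,\;v_U(x,x)(z-x)\big)\Big]\qquad\text{for all }U\in\mathcal U,\ 0<x<z. \tag{7}$$

*(i) If (7) holds, then every single-provider equilibrium with utilities in $\mathcal U$ has efficiency at least $1/\rho$.*

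*(ii) If (7) fails, all functions in $\mathcal U$ are regular, and $\mathcal U$ contains a linear function $\beta x$, then some such equilibrium has efficiency less than $1/\rho$.*

**Comments.** For classes as in (ii), the worst-case efficiency is the reciprocal of the least ρ satisfying (7). The proof shows that it is approached with one linear constraint, one large user and many small linear users.

**Proof.** (i) Let $\vec z$ be feasible, and let $\Phi_i$ be the $i$th term on the left of (5). We claim that
$$U_i(z_i)\le\rho\big[U_i(x_i)+\Phi_i-p_i(x_i-z_i)^+\big].$$
For $0<x_i<z_i$ this is (7). For $x_i=0$, concavity gives $U_i(z_i)\le U_i(0)+p_iz_i=U_i(0)+\Phi_i$. For $z_i\le x_i$, it gives $0\le U_i(z_i)\le U_i(x_i)-p_i(x_i-z_i)$. As $\rho\ge1$, the claim holds in all cases. Sum over $i$ and apply Lemma 1.

(ii) Suppose that (7) fails at $(U,x,z)$. We may assume $v_U(x,x)>0$. Otherwise, by regularity, $v_U(b,b)$ is positive exactly on an interval $(0,x_1)$ with $x_1\le x$. This interval is nonempty because $r(b)=bU'(b)$ is positive near zero and $r(0+)=0$. Since $r$ increases on it, $U'(x_1)>0$, so $v_U(b,b)\to0$ as $b\uparrow x_1$. The bracket in (7) at $(b,z)$ then tends to $U(x_1)\le U(x)$, and we replace $x$ by such a $b$.

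Choose $T>\Phi(U'(x)x,v_U(x,x)(z-x))$ with $U(z)>\rho\,(U(x)+T)$. Allocate $x$ to one user with utility $U$, and $T/(\beta N)$ to each of $N$ users with the linear utility. For the constraint in Lemma 2, this is an equilibrium with welfare $U(x)+T$. For large $N$, the same lemma shows that welfare $U(z)$ is feasible. ∎

### 3.2 Efficiency for δ-utility Functions

For $\delta\ge0$ and $c>0$, let $\theta_\delta(c)$ be the solution $\theta\in(0,1]$ of
$$(1-\theta)\big(1+\ln(1+c/\theta)\big)=\delta. \tag{8}$$
The left side decreases strictly from $\infty$ to $0$, so the solution is unique. It is continuous and non-decreasing in $c$, and less than $1$ if $\delta>0$. Define
$$\rho_1(\delta)=\sup_{c>0}\frac{\delta+c+\theta_\delta(c)}{1+h(c)} .$$

**Theorem 2** *With a single provider and δ-utilities, $\delta\ge0$, the efficiency is at least $1/\rho_1(\delta)$. This bound is tight for every $\delta>1$. If truncated δ-utilities are admitted, the bound still holds and is tight for every $\delta\ge0$.*

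**Comments.** At $\delta=0$ we recover the values $1$ and $1/\kappa$ of [12]. For every $\delta>0$ the bound is strictly better than [12, Theorem 3], in both user models (Proposition 1).

The proof uses two lemmas, proved in Appendices A.2 and A.3. The first combines (3) with the concavity of $r$: a user whose marginal revenue is close to the price can exhaust (3) only with a very large allocation. The second provides matching functions.

**Lemma 3** *Let $U$ be a δ-utility, $x>0$, $p=U'(x)>0$ and $0<q\le\min\{x,z\}$. If $c>0$ and $v_U(x,q)(z-q)\le cpq$, then*
$$U(z)\le\delta px+\max\{\delta,1\}\,\big(U(x)-px\big)+pq\,\big(c+\theta_\delta(c)\big).$$

**Lemma 4** *Let $\delta>1$ and $c>0$. There are two sequences of regular, strictly increasing utility functions $U$ with $U'(1)=1$ and $U(1)\to1$, all of whose shifts $U(a+\cdot)$, $a\ge0$, are δ-utilities, such that:*

*(i) along the first, there are $Z>1$ with $v_U(1,1)(Z-1)\to c$ and $U(Z)\to\delta+c+\theta_\delta(c)$;*

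*(ii) along the second, there are $Z>1$ and $0<q<1$ with $q\to0$, $v_U(1,q)=0$ and $U(Z)\to\delta$.*

**Proof of Theorem 2.** Letting $c\to0$ and $c\to\infty$ shows that $\rho_1\ge\max\{\delta,1\}$. Condition (7) is trivial if $U'(x)=0$. Otherwise, Lemma 3 with $q=x$ gives
$$U(z)\le\rho_1\big(U(x)-px\big)+\rho_1\,px\,\big(1+h(c)\big)$$
for every $c>v_U(x,x)(z-x)/(px)$. Letting $c$ decrease to this value yields (7), and Theorem 1(i) applies.

Now let $\delta>1$, and suppose that (7) holds for all regular δ-utilities, a class that contains the linear functions. Lemma 4(i) gives $\delta+c+\theta_\delta(c)\le\rho(1+h(c))$ for every $c>0$, so $\rho\ge\rho_1$. Tightness follows from Theorem 1(ii). Truncated functions are treated in Appendix A.6. ∎

## 4 Multiple Providers

With several providers, a reallocation may take resource from a user at one provider and add resource at another. We record by $q$ the amount that the user keeps. For $x>0$ and $0\le q\le\min\{x,z\}$, define
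$$K_U(x,q,z)=\Phi\big(U'(x)q,\;v_U(x,q)(z-q)\big)-U'(x)(x-q).$$

**Theorem 3** *Let $\mathcal U$ be a class of utility functions and let $\rho\ge1$. Consider the condition that, for some $\lambda\ge0$,*
$$U(z)\le\rho\,U(x)+\lambda K_U(x,q,z)\qquad\text{for all }U\in\mathcal U,\ x>0,\ 0\le q\le\min\{x,z\}. \tag{9}$$

*(i) If the condition holds, then every equilibrium with utilities in $\mathcal U$ has efficiency at least $1/\rho$, for any number of providers.*

*(ii) If it fails and all functions in $\mathcal U$ are regular, then some game with utilities in $\mathcal U$ has an equilibrium with efficiency less than $1/\rho$.*

**Comments.** No closure property of $\mathcal U$ is needed, and the class may consist of a single function. In (ii), each provider has one linear constraint, but the number of providers may be large.

Call $(U,x,q,z)$ *interior* if $0<q<\min\{x,z\}$ and $v_U(x,q)>0$.

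**Claim 1** *For $\rho\ge1$ and $\lambda\ge0$, it suffices to check (9) on interior tuples.*

**Proof.** Let $p=U'(x)$. If $p=0$, then $K_U=0$ and $U(z)\le U(x)$. If $p>0$ and $p+qU''(x)\ge0$, the tuple is a limit of interior tuples with the same $U$ and $x$, and $K_U$ is continuous in $(q,z)$. If $p+qU''(x)<0$, replacing $q$ by $p/|U''(x)|<q$ decreases $K_U$ and leads to the previous case. ∎

**Proof of Theorem 3.** (i) Take $\vec z^k\in\mathcal P_k$ for each $k$, and let
$$z_i=\sum_kz_i^k,\qquad q_i=\sum_k\min\{x_i^k,z_i^k\},\qquad J_i=\{k:z_i^k>x_i^k\}.$$
Then $\sum_k(x_i^k-z_i^k)^+=x_i-q_i$ and $\sum_k(z_i^k-x_i^k)^+=z_i-q_i$. Moreover, $\sum_{k\in J_i}x_i^k\le q_i$, so $v_i^k\ge v_{U_i}(x_i,q_i)$ for $k\in J_i$. Subadditivity and monotonicity of $\Phi$ give
$$\sum_{k\in J_i}\Phi\big(t_i^k,v_i^k(z_i^k-x_i^k)\big)\ge\Phi\big(p_iq_i,\;v_{U_i}(x_i,q_i)(z_i-q_i)\big).$$
Summing (5) over $k$ therefore yields $\sum_iK_{U_i}(x_i,q_i,z_i)\le0$. For users with $x_i=0$, inequality (9) holds by letting $x\downarrow0$ with $q=0$. Summing (9) over the users gives $\sum_iU_i(z_i)\le\rho\sum_iU_i(x_i)$.

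(ii) Consider the convex hull $H$ of the points
$$(g,K)=\big(U(z)-\rho U(x),\;K_U(x,q,z)\big)$$
over all interior tuples. We claim that $H$ meets the open quadrant $\{g>0,\ K<0\}$. Otherwise, separation gives $\alpha,\lambda\ge0$, not both zero, with $\alpha g-\lambda K\le0$ on $H$. Tuples with $U'(x)>0$, $z=2q$ and $q$ small have $K<0$, so $\alpha>0$. By Claim 1, (9) then holds with multiplier $\lambda/\alpha$, a contradiction.

Since the quadrant is open, it contains a convex combination with rational weights. Repeating tuples as needed, we obtain interior tuples $(U_l,x_l,q_l,z_l)$, $l=1,\dots,L$, such that, with $p_l=U_l'(x_l)$,
$$\sum_lU_l(z_l)>\rho\sum_lU_l(x_l), \tag{10}$$
$$\sum_l\Phi\big(p_lq_l,\;v_{U_l}(x_l,q_l)(z_l-q_l)\big)<D:=\sum_lp_l(x_l-q_l).$$
Choose $T_l$ larger than the $l$th term on the left, with $\sum_lT_l=D$.

Create $N$ user–provider pairs for each tuple, and give each pair the parameters of its tuple. Provider $k$ allocates to user $j$ the amount
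$$x_j^k=q_j\mathbf 1\{j=k\}+(x_j-q_j)\frac{T_k}{ND}.$$
These amounts are positive and sum over $k$ to $x_j$. As $N\to\infty$, we have $x_k^k\to q_k$ and $\max_{j\ne k}x_j^k\to0$. Hence $v_k^k\to v_{U_k}(x_k,q_k)>0$ and $\min_{j\ne k}v_j^k/p_j\to1$. Also,
$$\sum_{j\ne k}t_j^k=\frac{T_k}{ND}\big(ND-p_k(x_k-q_k)\big)\to T_k .$$
There are finitely many tuples, so Lemma 2 applies to all providers once $N$ is large. The allocation is an equilibrium, and each provider $k$ could instead give $z_k$ to user $k$. By (10), the efficiency is less than $1/\rho$. ∎

### 4.1 Efficiency for δ-utility Functions

With $\theta_\delta$ given by (8), define
$$\rho_\infty(\delta)=\delta+\sup_{c>0}\frac{c+\theta_\delta(c)}{1+h(c)} .$$

**Theorem 4** *With δ-utilities, $\delta\ge0$, and any number of providers, the efficiency is at least $1/\rho_\infty(\delta)$. For every $\delta>1$ this bound is tight when the number of providers is unrestricted, even if every shift $U_i(a+\cdot)$, $a\ge0$, is required to be a non-constant δ-utility.*

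**Comments.** The condition on shifts is the hypothesis of [12, Theorem 5]. Our guarantee does not need it. That hypothesis forces $\delta\ge1$, since (3) for a shifted function gives $U(a)\le\delta U(a)$ at the origin. Our tightness result thus covers the whole range of the earlier theorem except $\delta=1$.

**Proof.** Let $\lambda=\rho_\infty-\delta$. Letting $c\to\infty$ shows that $\lambda\ge1$. For an interior tuple, apply Lemma 3 with $c=v_U(x,q)(z-q)/(pq)$ to obtain
$$U(z)\le\delta px+(\delta+\lambda)\big(U(x)-px\big)+\lambda pq\big(1+h(c)\big)=\rho_\infty U(x)+\lambda K_U(x,q,z).$$
The bound follows from Claim 1 and Theorem 3(i).

Let $\delta>1$, and suppose that a pair $(\rho,\lambda)$ satisfies (9) for all the functions in Lemma 4, for all $c>0$. Item (ii) of that lemma, with $x=1$, gives $\delta\le\rho-\lambda$. Item (i), with $x=q=1$, then gives
$$\delta+c+\theta_\delta(c)\le\rho+\lambda h(c)\le\delta+(\rho-\delta)\big(1+h(c)\big).$$
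Hence $\rho\ge\rho_\infty$, and Theorem 3(ii) completes the proof. ∎

The next proposition, proved in Appendix A.4, compares our bounds with those of [12].

**Proposition 1** *Let $\delta>0$, and for $\delta>1$ put $\varepsilon_\delta=1/(e^{\delta-1}-1)$.*

*(i) Under price taking users, $\rho_1(\delta)<\rho_\infty(\delta)=\delta+1$, and $\rho_1(\delta)=\delta$ for $\delta\ge2$.*

*(ii) Under price anticipating users, $\rho_1(\delta)\le\rho_\infty(\delta)<\delta+\kappa$. For $\delta>1$,*
$$1<\rho_1(\delta)-\delta\le1+\frac1{3(\delta+1)}+\frac43\varepsilon_\delta,\qquad \frac43<\rho_\infty(\delta)-\delta\le\frac43(1+\varepsilon_\delta).$$

### 4.2 Efficiency for Common Utility Functions

For specific families, applying Theorems 1 and 3 directly gives much more than passing through δ. Let
$$G(c)=\frac{(2+c)^2}{8}\ \ \text{for }0\le c\le2,\qquad G(c)=c\ \ \text{for }c\ge2 .$$

**Theorem 5** *Consider the utility functions for which $U'$ is concave on the interval where it is positive.*

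*(i) With an unrestricted number of providers, the worst-case efficiency is $1/2$ under price taking users and $3/7$ under price anticipating users.*

*(ii) With a single provider, it is $2/3$ under price taking users. Under price anticipating users it is the reciprocal of*
$$\max_{1\le c\le2}\frac{c\,(c^2+4c+12)}{8(c^2-c+1)}\approx2.21 .$$

The proof is in Appendix A.5.

Next, let $\mathcal L$ be the class of utility functions of the form
$$U(x)=u_0+\beta x+\int_{(0,\infty)}\ln(1+x/s)\,\mu(ds),$$
where $u_0,\beta\ge0$, $\mu$ is a nonnegative measure, and the integral is finite. This class is closed under sums and positive multiples. It contains $(a+x)^\alpha$ for $a\ge0$ and $0<\alpha<1$. Indeed, a change of scale shows that $w^\alpha=C_\alpha\int_0^\infty\ln(1+w/s)s^{\alpha-1}ds$ for a constant $C_\alpha>0$, and hence
$$(a+x)^\alpha=a^\alpha+C_\alpha\int_0^\infty\ln\Big(1+\frac{x}{a+s}\Big)s^{\alpha-1}ds .$$

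**Theorem 6** *For the class $\mathcal L$ and any number of providers, the efficiency is at least $1/2$ under price taking users and at least $1/\kappa$ under price anticipating users. Both bounds are tight, already for one provider and linear or logarithmic utilities.*

**Proof.** Let $x>0$, $p=U'(x)$, $0\le q\le x$ and $v=p+qU''(x)$. We show that $v\ge0$ and
$$U(z)\le2\big(U(x)-px\big)+pq+v(z-q)\qquad\text{for all }z\ge0. \tag{11}$$
Both assertions are linear in $U$, are invariant under rescaling the allocation, and hold for $u_0+\beta x$. Differentiating under the integral, we see that it suffices to treat $U(x)=\ln(1+x)$.

Put $\sigma=px=1-p$ and $\tau=pq\le\sigma$, so that $v=(1-\sigma)(1-\tau)>0$. Let $g(s)=-\ln(1-s)-s=\sum_{j\ge2}s^j/j$. Then $U(x)-px=g(\sigma)$, $(p-v)q=\tau^2$, and
$$\max_{z\ge0}\,\big[U(z)-vz\big]=-\ln v-1+v=g(\sigma)+g(\tau)+\sigma\tau .$$
So (11) reads $g(\sigma)-g(\tau)\ge\tau(\sigma-\tau)$. This holds because $g(\sigma)-g(\tau)\ge(\sigma^2-\tau^2)/2$.

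Let $\rho=2$ under price taking users and $\rho=\kappa>2$ under price anticipating users. By (2), $t+d\le\rho\,(t+\Phi(t,d))$ for all $t,d\ge0$. For $z\ge q$, (11) therefore gives
$$U(z)\le\rho\big[U(x)-px+pq+\Phi(pq,v(z-q))\big],$$
which is (9) with $\lambda=\rho$.

For tightness, we use Theorem 1(ii). Under price anticipating users, (7) for a linear function requires $\rho\ge\kappa$, by (2). Under price taking users, take $U(x)=\ln(1+x)$ and $z=x^2$ with $x>1$. Then (7) requires $\ln(1+x^2)\le\rho\,(\ln(1+x)+1)$, and letting $x\to\infty$ gives $\rho\ge2$. ∎

## 5 Discussion and Related Work

The closest work is that of Nguyen and Vojnović [12, 13]. The model, the revenue equation (1), the variables $y_i$ and the class of δ-utilities are theirs. So is the worst-case example with one large user and many small ones, a pattern that also occurs in [8]. They replace each utility by an affine upper bound and invoke the linear case, which adds the two losses δ and κ. Lemma 1 instead gives a constraint that separates over users, and Lemma 2 shows that this constraint can be met with equality in the limit.

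The form of Theorems 1 and 3 follows Roughgarden's results on routing and congestion games. In [15] the price of anarchy of a class of cost functions is determined by very simple networks. In [16] a two-parameter inequality is shown to be tight by combining its extremal cases into one game. We borrow the latter strategy for Theorem 3(ii), with an inequality and a construction specific to the present game. Our regularity condition is a version of Myerson's [11] for residual demand.

Under price taking users, the providers play a Cournot game on several markets. For one market, surplus and efficiency bounds were obtained by Anderson and Renault [1], Johari and Tsitsiklis [9], Tsitsiklis and Xu [17], and Condorelli and Szentes [6]. In particular, [9] gives the bound $2/3$ for a monopolist facing concave demand, and the price taking case of Theorem 5(ii) is its counterpart for coupled markets. Demand curves with constant marginal revenue, used in Lemma 4, are a familiar extremal device in this literature. Networked markets are studied in [2, 14]. These papers have no bidding stage with price anticipating users.

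Other work on proportional allocation has no revenue-maximizing provider. It treats more general equilibrium notions [4, 5], weights chosen to increase welfare [18], and alternative allocation and payment rules [3]. Revenue-maximizing weights in lottery contests are studied in [7], where the prize is fixed.

## 6 Conclusion

For regular utilities, the worst-case efficiency of weighted proportional allocation reduces to an inequality about one user. This gives the exact efficiency for δ-utilities with $\delta>1$, and for two classes of commonly used utility functions.

Two questions remain open. One is the exact efficiency for differentiable δ-utilities with $0<\delta\le1$, where our bounds hold but may not be tight. The other is the exact efficiency for a fixed number $m\ge2$ of providers.

## Appendix

### A.1 Proof of Lemma 2

(i) Let $a=x_i-x_i^k$. By regularity, the derivative of $b\mapsto bU_i'(a+b)$ is at least $v_i^k$ to the left of $x_i^k$. To the right it is at most $v_i^k$ while $U_i'>0$, and the function vanishes afterwards. A deviation to $\vec z\in\mathcal P_k$ thus gives $t_i'\le t_i^k+v_i^k(z_i-x_i^k)$. By (4) and the concavity of $f$,
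$$\sum_if(t_i')\le R^k+\sum_i\gamma_i^k(z_i-x_i^k)\le R^k .$$
So the deviation does not raise the revenue.

(ii) The largest amount that provider $k$ can give to user $i$ is
$$M=x_i^k+\frac1{\gamma_i^k}\sum_{j\ne i}(1-y_j^k)^2\,\frac{v_j^k}{p_j}\,t_j^k .$$
Under price taking users, $M\to q+T/v>z$.

Under price anticipating users, fix $R>0$. The sum $\sum_jt_j^k/(t_j^k+R)$ converges to $t/(t+R)+T/R$, and both expressions decrease strictly in $R$. Hence $R^k$ converges to the positive solution $R$ of $T=R^2/(t+R)$. It follows that $\max_{j\ne i}y_j^k\to0$ and $1-y_i^k\to R/(t+R)$, so $M\to q+(t+R)/v$. Finally,
$$\Phi(t,t+R)=\frac{R^2}{t+R}=T>\Phi(t,v(z-q)).$$
Thus $t+R>v(z-q)$, and the limit of $M$ exceeds $z$. ∎

### A.2 Proof of Lemma 3

Replacing $U$ by $b\mapsto U(xb)/(px)$, we may assume $x=p=1$. Put $u=U(1)\ge1$, $\theta=v_U(1,q)\in[0,1]$ and $\theta^*=\theta_\delta(c)$. It suffices to bound $U(z)$ by one of
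$$\delta u+q(c+\theta^*)\qquad\text{and}\qquad \delta+(u-1)+q(c+\theta^*).$$
If $x_0\le1$, then $U(z)\le\delta U(x_0)\le\delta u$. So assume $x_0>1$. Then $0\le r'(1)\le\theta$, and the hypothesis reads $\theta z\le q(c+\theta)$.

*Case 1: $\theta\le\theta^*$.* By (3), $U(z)\le\delta u+\theta z\le\delta u+q(c+\theta^*)$.

*Case 2: $\theta>\theta^*$.* Here $z\le q(1+c/\theta)\le1+c/\theta^*$. Let $\ell=\ln(1+c/\theta^*)$. Since $r$ is concave up to $x_0$ and maximal at $x_0$, we have $r(b)\le1+\theta(b-1)$ for all $b\ge1$. That is, $U'(b)\le\theta+(1-\theta)/b$. Integrating gives, for $z\ge1$,
$$U(z)\le u-1+\theta z+(1-\theta)(1+\ln z).$$
For $z\le1$, concavity gives $U(z)\le u-1+z\le u-1+\theta z+(1-\theta)$. In both cases,
$$U(z)\le u-1+q(c+\theta)+(1-\theta)(1+\ell).$$
The right side is non-increasing in $\theta$, because $q\le1\le1+\ell$. Replace $\theta$ by $\theta^*$ and use $(1-\theta^*)(1+\ell)=\delta$. ∎

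### A.3 Proof of Lemma 4

**Claim 2** *Suppose that $P=U'$ is piecewise twice continuously differentiable where it is positive. If each such point $x$, other than the breakpoints, satisfies $xP''\le2|P'|$ or $PP''\le2(P')^2$, then $U$ is regular.*

**Proof.** Fix $a\ge0$ and let $\psi(b)=P(a+b)+bP'(a+b)$. Where $\psi>0$, we have $b|P'|<P$, and always $b\le a+b$. Either hypothesis then gives $bP''\le2|P'|$, that is, $\psi'=2P'+bP''\le0$. A continuous function that is non-increasing wherever it is positive has a non-increasing positive part. ∎

**Construction.** Take $Z>1$, a small $\epsilon>0$, and parameters $(\theta,q)$ of one of two types:

- Type (i): $q=1$, $\theta=\theta_\delta(c)$ and $Z<1+c/\theta$.
- Type (ii): $0<q<1$, $\theta=0$ and $1+q\ln(1+(Z-1)/q)<\delta$.

Let $P_0(b)=\theta+(1-\theta)q/(b-1+q)$ and $\eta=(1-\theta)/q=-P_0'(1)$. Define $U(x)=\int_0^xP$, where
$$P(b)=1+\frac{\eta}{2\epsilon}\Big(\epsilon^2-\big((b-1+\epsilon)^+\big)^2\Big)\qquad(0\le b\le1), \tag{12}$$
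$$P(b)=P_0(b)\qquad(1\le b\le Z),$$
$$\frac1{P(b)}=\frac1{P_0(Z)}+\Big(\frac1{P_0}\Big)'(Z)\,(b-Z)+\frac{(b-Z)^2}{\epsilon^2}\qquad(b\ge Z).$$
The function $P$ is positive, non-increasing and continuously differentiable, with $P(1)=1$ and $v_U(1,q)=\theta$. We have $U(1)\to1$ as $\epsilon\to0$, and $\sup U\le U(Z)+\pi\epsilon/2$.

**Regularity.** On the first piece, $P''\le0$. On the second, $bP''=2|P'|$ for type (i) and $PP''=2(P')^2$ for type (ii). On the third, $1/P$ is convex, which means $PP''\le2(P')^2$. So $U$ is regular by Claim 2. In particular, each function $bU'(a+b)$ is concave up to its first maximizer and non-increasing afterwards.

**Condition (3).** For $a\le1-\epsilon$, we have $r'(a)=P(0)$ and $U(b)\le P(0)b$. For $a\ge1-\epsilon$, we have $U(a)\ge1-\epsilon$, and we distinguish the two types.

For type (ii), $\sup U\to1+q\ln(1+(Z-1)/q)<\delta$ as $\epsilon\to0$. So $\sup U\le\delta(1-\epsilon)$ for small $\epsilon$, and (3) holds.

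For type (i) and $1-\epsilon\le a\le Z$, we have $r'(a)\ge\theta$, because $r'=\theta$ on $[1,Z]$. Since $P\ge\theta$ on $[0,Z]$,
$$\sup_b\,[U(b)-\theta b]\le U(Z)-\theta Z+\pi\epsilon/2\;\longrightarrow\;(1-\theta)(1+\ln Z)<\delta,$$
where the last inequality is by (8). So (3) holds for small $\epsilon$. For $Z<a\le x_0$, we have $\sup U\le U(Z)+\pi\epsilon/2\le\delta U(a)$ for small $\epsilon$, since $\delta>1$.

**Shifts.** Fix $x>0$ and $z\ge0$, and let $p=U'(x)$. Condition (3) for the shifted functions follows if
$$\chi(s):=U(z)-\big(p+sU''(x)\big)(z-x+s)\le\delta U(x)\qquad\text{for }0\le s\le s_1,$$
where $s_1$ is the largest $s\in[0,x]$ with $p+sU''(x)\ge0$. Here the shift is $x-s$. The function $\chi$ is convex, so we check the endpoints.

Concavity of $U$ gives $\chi(0)\le U(x)\le\delta U(x)$. If $x\le x_0$, then $s_1=x$, and $\chi(s_1)\le\delta U(x)$ is (3). If $x>x_0$, then $r'(x)\le0$, so $p+s_1U''(x)=0$ and $\chi(s_1)=U(z)\le\delta U(x_0)\le\delta U(x)$.

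**Limits.** For type (i), let $Z\uparrow1+c/\theta$, with $\epsilon\to0$ sufficiently fast. Then $\theta(Z-1)\to c$ and
$$U(Z)=\theta Z+(1-\theta)(1+\ln Z)+o(1)\to\theta+c+\delta .$$
For type (ii), let $q\to0$, choose $Z$ with $1+q\ln(1+(Z-1)/q)\uparrow\delta$, and again let $\epsilon\to0$ sufficiently fast. ∎

### A.4 Proof of Proposition 1

Write $\theta(c)=\theta_\delta(c)<1$. By (8), $\theta(c)\ge1-\delta$ and $1+\ln(1+c/\theta(c))\ge\delta$. For $\delta>1$, the latter gives $\theta(c)\le\varepsilon_\delta c$.

(i) Clearly $\sup_c(c+\theta(c))/(1+c)=1$. Splitting at $c=1$,
$$\rho_1=1+\sup_c\frac{\delta-1+\theta(c)}{1+c}\le1+\max\{\delta-1+\theta(1),\ \delta/2\}<1+\delta .$$
For $\delta\ge2$ we have $\varepsilon_\delta<1$, so $c+\theta(c)\le\delta c$ and $\rho_1\le\delta$. Letting $c\to0$ gives equality.

(ii) The inequality $\rho_1\le\rho_\infty$ follows from $h\ge0$. The ratio $(c+\theta(c))/(1+h(c))$ increases on $(0,1]$, exceeds $4/3$ at $c=2$, and tends to $1$ at infinity. It therefore attains its supremum, which is less than κ by (2) and $\theta(c)<1$. For $\delta>1$, the supremum is at most $\frac43(1+\varepsilon_\delta)$, again by (2).

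Taking $c=1$ gives $\rho_1>\delta+1$. For $c\ge1$ and $s=(c-1)/c$,
$$\delta+c-(\delta+1)\big(1+h(c)\big)=cs\big(1-(\delta+1)s\big)\le\frac{c}{4(\delta+1)},$$
and for $c\le1$ the left side is nonpositive. Add $\theta(c)\le\varepsilon_\delta c$, divide by $1+h(c)$, and use (2). ∎

### A.5 Proof of Theorem 5

Let $x>0$, $p=U'(x)>0$ and $0<q\le\min\{x,z\}$. Put $\theta=v_U(x,q)/p$ and $c=\theta(z-q)/q$. We first show that
$$U(z)\le U(x)+pq\,G(c). \tag{13}$$
Assume $z>x$, as otherwise (13) is clear. We have $|U''(x)|\ge(1-\theta)p/q$. By concavity of $U'$, it follows that $U'(x+q\omega)\le p\,(1-(1-\theta)\omega)^+$ for $\omega\ge0$. Hence
$$U(z)-U(x)\le pq\max_{0\le\omega\le(z-x)/q}\Big[\omega-\tfrac12(1-\theta)\omega^2\Big].$$
In this range $\theta\omega\le c$, so the bracket is at most $\omega-\frac12\omega(\omega-c)^+$. The maximum of this expression over $\omega\ge0$ is $G(c)$. It is attained at $\omega=1+c/2$ if $c\le2$, and at $\omega=c$ otherwise. This proves (13).

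For tightness we use linear functions and the following family. Given $\eta>0$, let $U(0)=0$, and let $U'$ be given by (12) on $[0,1]$ and by $(1-\eta(b-1))^+$ for $b\ge1$. These functions belong to the class and are regular by Claim 2. They satisfy $U(1)\to1$ as $\epsilon\to0$.

(i) Let $\lambda=1$ under price taking users and $\lambda=4/3$ under price anticipating users. We claim that $G(c)\le\lambda(1+h(c))$. This is immediate in the first model. In the second, it follows for $c\le1$ from $G(c)\le9/8$, and for $c\ge2$ from (2). For $1\le c\le2$, it follows from
$$32(c^2-c+1)-3c(2+c)^2=(c-2)^2(8-3c)\ge0 .$$
By (13) and $U(x)\ge px$,
$$U(z)\le U(x)+\lambda\big(U(x)-px\big)+\lambda pq\big(1+h(c)\big)=(1+\lambda)U(x)+\lambda K_U(x,q,z).$$
Claim 1 and Theorem 3(i) give the bounds $1/2$ and $3/7$.

Conversely, suppose that $(\rho,\lambda')$ satisfies (9) for the functions above. Taking $\eta=1/q$, $x=z=1$ and $\epsilon,q\to0$ gives $\lambda'\le\rho-1$. A linear function with $x=q=1$ and $z=1+c$ gives
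$$1+c\le\rho+\lambda'h(c)\le1+(\rho-1)\big(1+h(c)\big).$$
By (2), $\rho\ge1+\lambda$, and Theorem 3(ii) applies.

(ii) By (13) with $q=x$, condition (7) holds with $\rho=\sup_{c>0}(1+G(c))/(1+h(c))$.

No smaller ρ works. For $c\ge2$, use a linear function. For $0<c<2$, take $\omega=1+c/2$, $\eta=1-c/\omega$, $x=1$ and $z=1+\omega$. Then $v_U(1,1)(z-1)=c$ and $\eta\omega\le1$, so
$$U(z)-U(1)=\omega-\eta\omega^2/2=\omega^2/2=G(c).$$
Let $\epsilon\to0$ and apply Theorem 1(ii).

It remains to evaluate the supremum. Under price taking users it is $3/2$, approached as $c\to0$. Under price anticipating users the ratio increases on $(0,1]$ and decreases on $[2,\infty)$. On $[1,2]$ it equals the expression in the theorem. ∎

### A.6 Truncated Utility Functions

Following [12], one may also admit $U(x)=\tilde U(\min\{x,\bar x\})$, where $\tilde U$ is a utility function with $\tilde U'(\bar x)>0$. Derivatives at $\bar x$ are taken from the left, both in the revenue and in Definition 2. Lemma 3 and its proof remain valid for $x<\bar x$. In particular, if $x_0\le x$ in that proof, then $x_0<\bar x$ and so $r'(x_0)=0$.

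**The bound in Theorem 2.** A single provider never allocates more than $\bar x_i$ to user $i$, since reducing to $\bar x_i$ would raise the revenue. The welfare optimum can also be taken below these levels. Intersecting the feasible set with $\{z_i\le\bar x_i\}$, we obtain Lemma 1 with one-sided derivatives. The proof of Theorem 1(i) then needs (7) only for $x<z\le\bar x$, where Lemma 3 applies.

**Tightness in Theorem 2.** For $\delta=0$, linear functions suffice. For $\delta>0$, truncate the type (i) function of Appendix A.3 at $Z$. Then $x_0=Z$, and the verification of (3) for $a\le Z$ did not use $\delta>1$. So the truncated function is a δ-utility. Apply the construction in Theorem 1(ii) to the untruncated function, which is regular, with $x=1$ and $z=Z$. Truncation changes neither $U(Z)$ nor the equilibrium values, and it cannot raise the revenue of a deviation. The same games therefore show tightness.

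**The bound in Theorem 4.** For $\delta\ge1$, this bound also extends to truncated functions. In Lemma 1, replace $z_i^k$ by $0$ for every user with $x_i\ge\bar x_i$, which is feasible by downward closure. Such a user contributes $K_i=-p_ix_i$ to the sum in the proof of Theorem 3(i). With $\lambda=\rho_\infty-\delta$, the user's utility under any allocation is at most
$$U_i(x_i)\le\delta U_i(x_i)\le\rho_\infty U_i(x_i)+\lambda K_i .$$
All other users are handled as before. ∎
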